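\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{examcont}{Example 1 (Continued)}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}_N}

\begin{document}
\begin{frontmatter}

\title{On Consensus over Directed Signed Graphs with Time-Varying Weights of Prescribed Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Laplacian flow $\dot x=-L(t)x$ is studied on a directed graph whose edges have prescribed signs. The magnitude of each weight may be chosen freely as a function of time, but not of the state. First, the signed graphs for which some choice yields consensus are characterized by a finite combinatorial condition: certain colourings of the nodes can be carried to odd permutations of themselves. Whenever consensus is possible, periodic weights that never vanish achieve it exponentially fast. Secondly, the condition is solved explicitly for two classes. Suppose that the positive edges alone have no globally reachable node, which is the only nontrivial case. A 3-connected directed graph then admits consensus if and only if it is not structurally balanced and some node has outgoing edges of both signs. For connected graphs with reciprocal signs, there are exactly four obstructions. It is also shown that a pattern of three edges, only one of them positive, makes consensus possible in every strongly connected graph containing it.
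\end{abstract}

\end{frontmatter}

\section{Introduction}

In social and neural networks, an agent is attracted by some of its neighbours and repelled by others. The basic linear model is $\dot x=-Lx$, where $L$ is the Laplacian matrix, with zero row sums, of a graph with weights of both signs~\cite{SAB}. The sign of an interaction is often known and permanent, whereas its strength is uncertain and changes over time~\cite{BD}. It is therefore natural to ask when the signs alone rule out consensus.

For undirected graphs with constant weights, the answer is known. Bronski and DeVille~\cite[Theorem 2.8]{BD} gave sharp bounds on the inertia of $L$, which show that suitable weights exist exactly when the positive edges form a connected spanning subgraph. The permissible magnitudes are described by effective resistances~\cite{ZB,Chen}. For directed graphs, Nyquist conditions bound the negative weight between one pair of nodes~\cite{MZ,ASMN}. Ahmadizadeh, Shames, Martin and Ne\v{s}i\'c~\cite[Theorem 4]{ASMN} also found a structural obstruction. If the positive subgraph has several reach sets, then sufficiently small constant negative weights on certain \emph{sensitive pairs} of nodes make the flow unstable. That result is our starting point. It does not say whether the failure is forced by the signs or can be repaired by another choice of magnitudes.

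Less is known for time-varying weights. The closest work is that of Fontan et al.~\cite{Fontan}, who use eventual positivity and common Lyapunov functions to guarantee consensus under arbitrary switching among given signed Laplacians. In that setting every frozen Laplacian must achieve consensus by itself. The possibility of stabilizing an unstable system by periodic gains is classical~\cite{Meerkov,Brockett}, but we are not aware of a characterization that respects a signed graph. For the related static question of whether a zero pattern contains a stable matrix, the known graphical conditions leave a gap on both sides~\cite{PRP}.

We determine all directed signed graphs for which some time-varying weights of the prescribed signs yield consensus. The criterion is a parity condition in a finite recolouring game (Theorem~\ref{thm:main} and Corollary~\ref{cor:general}). If it holds, periodic weights suffice. If it fails, a certain volume stays bounded away from zero under all admissible weights. We solve the game for 3-connected directed graphs (Theorem~\ref{thm:three}) and for all connected graphs with reciprocal signs (Theorem~\ref{thm:reciprocal}). We also show that one small subgraph can make an entire strongly connected network stabilizable (Theorem~\ref{thm:local}). Thus sensitive pairs and negative cuts need not be obstructions. A network of any size with a single positive edge can reach consensus, even when no constant weights do.

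Several tools have precedents. Invariant cones in exterior powers are known to govern the controllability of semigroups in $SL_n(\RR)$~\cite{ST,CCSV}. The Lie algebra generated by edge Laplacians was computed in~\cite{CBB}. Our obstruction for rings uses the sign structure of cyclic feedback systems~\cite{MPS,WM}. The facts needed from these areas are proved below.

Section~\ref{sec:prelim} introduces the notation and the game. Section~\ref{sec:results} poses two questions and answers them. Section~\ref{sec:app} treats social networks, and Section~\ref{sec:concl} concludes. Four auxiliary lemmas are proved in the appendices.

\section{Preliminaries and Graph Notation}
\label{sec:prelim}

A \emph{signed graph} $\cG$ has nodes $\cV=\{1,\dots,N\}$ and directed edges, divided into positive edges $\cE^+$ and negative edges $\cE^-$. Loops are excluded and parallel edges are allowed. As in~\cite{ASMN}, an edge $(u,v)$ means that its \emph{tail} $u$ receives information from $v$. Paths and cycles are directed and do not repeat nodes. The graph is \emph{connected} if some node is reachable from all others. Reversing all signs gives the graph $-\cG$. We call $\cG$ \emph{irreducible} if it is strongly connected, or if it consists of a strongly connected graph, one further node $o$ without outgoing edges, and at least one edge into $o$.

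The \emph{reaching sets} $\cU_1,\dots,\cU_d$ are the strongly connected components of $(\cV,\cE^+)$ that no positive edge leaves. So $d$ is the number of reach sets of the positive subgraph~\cite{CV,ASMN}, and $d=1$ exactly when that subgraph is connected. A \emph{forest} is a set of edges with distinct tails and no cycle. Its \emph{roots} are the nodes of $\cV$ that are not tails. A reaching set without a root is left by an edge of the forest, and this edge is negative. Hence
\begin{equation}\label{eq:forest}
\text{a forest with $q$ roots has at least $d-q$ negative edges.}
\end{equation}
In particular, a connected graph has a forest of $r$ negative edges for each $r\le d-1$.

Let $\ve_1,\dots,\ve_N$ be the standard basis of $\RR^N$ and $\one$ their sum. For $e=(u,v)$ put $B_e=B_{uv}=\ve_u(\ve_u-\ve_v)^T$. The network obeys
\begin{equation}\label{eq:flow}
\dot x=-L(t)x,\qquad L(t)=\sum_e a_e(t)B_e .
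\end{equation}
The weights are \emph{admissible} if they are locally integrable, with $a_e\ge0$ on $\cE^+$ and $a_e\le0$ on $\cE^-$. Since $B_e\one=0$, these matrices act on the disagreement space $W=\RR^N/\mathrm{span}\{\one\}$. There $B_e$ is a projection of rank one. Define
\[
M_e(\lambda)=I+(\lambda-1)B_e .
\]
This map replaces $x_u$ by $x_v+\lambda(x_u-x_v)$, and $\exp(-aB_e)=M_e(\exp(-a))$.

For $0\le r\le N-1$, we refer to the exterior power $\Lambda^rW$ as \emph{level} $r$. Let $P_e$ be the additive compound of $B_e$ on this space, that is, $P_e(z_1\wedge\dots\wedge z_r)=\sum_i z_1\wedge\dots\wedge B_ez_i\wedge\dots\wedge z_r$. As $B_e$ has rank one, $\Lambda^rM_e(\lambda)=I+(\lambda-1)P_e$. Put
\begin{equation}\label{eq:Q}
Q_e=\begin{cases}
I-P_e=\Lambda^rM_e(0), & e\in\cE^+,\\[2pt]
P_e=\lim_{\lambda\to\infty}\lambda^{-1}\Lambda^rM_e(\lambda), & e\in\cE^-.
\end{cases}
\end{equation}

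\begin{definition}
A \emph{word} is an operator on $\Lambda^rW$ that is a product, possibly empty, of operators $Q_e$. The set of words is $\cM_r$. Level $r$ is \emph{twisted} if there are words $w,w'$ with $w'=-w\ne0$.
\end{definition}

Words have the following combinatorial counterpart.

\begin{definition}\label{def:game}
A \emph{colouring} at level $r\ge1$ is a map $c$ from $\cV$ onto $\{0,\dots,r\}$. Each edge $(u,v)$ defines a \emph{move}.
\begin{enumerate}
\item If the edge is positive, $u$ takes the colour of $v$. The move is legal if no colour disappears.
\item If the edge is negative, $u$ keeps its colour, and all \emph{other} nodes of that colour take the colour of $v$. The move is legal if $c(u)\ne c(v)$.
\end{enumerate}
For a forest $F$ of $r$ negative edges, $c_F$ denotes a colouring that gives the colours $1,\dots,r$ to the tails and the colour $0$ to all roots. We say that $c_F$ \emph{can be flipped} if legal moves carry it to $\tau\circ c_F$ for some odd permutation $\tau$ of the colours.
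\end{definition}

\begin{example}\label{ex:star}
Consider the star with edges $(1,j)$ and $(j,1)$ for $j=2,\dots,N$, where $N\ge3$ and only $(1,2)$ is positive. The reaching sets are $\{2\},\dots,\{N\}$, so $d=N-1$. The pairs $(j,1)$ with $j\ge3$ are sensitive in the sense of~\cite{ASMN}. For $1\le r\le N-2$ take $F=\{(3,1),\dots,(r+2,1)\}$, with colour $1$ on node $3$. The moves $(1,3),(2,1),(1,2),(3,1)$, in this order, exchange the colours $0$ and $1$. Hence $c_F$ can be flipped.
\end{example}

For a colouring $c$, let $\chi_i$ be the indicator vector of colour $i$, and put $\omega(c)=\chi_1\wedge\dots\wedge\chi_r\in\Lambda^rW$. We abbreviate $\omega(c_F)$ to $\omega_F$.

\begin{lemma}\label{lem:basic}
The following properties hold for $1\le r\le N-1$.
\begin{enumerate}
\item The vectors $\omega(c)$ are nonzero and span $\Lambda^rW$. Two of them are proportional only if the colourings differ by a permutation $\tau$, and $\omega(\tau\circ c)=\mathrm{sgn}(\tau)\,\omega(c)$.
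\item If the move $e$ is legal and carries $c$ to $c'$, then $Q_e\omega(c)=\omega(c')$. If it is illegal, then $Q_e\omega(c)=0$. In particular, $\cM_r$ is finite.
\item If $F$ is a forest of $r$ negative edges, then the product $R_F$ of the $Q_e$, $e\in F$, in a suitable order, is a projection onto the line spanned by $\omega_F$.
\item If $\cG$ is irreducible, then the images of any nonzero vector under all words span $\Lambda^rW$. The same holds in the dual space.
\item Level $r$ of $\cG$ is twisted if and only if level $N-1-r$ of $-\cG$ is twisted.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof of 1.} The map $\alpha\mapsto\one\wedge\alpha$ embeds $\Lambda^rW$ in $\Lambda^{r+1}\RR^N$ and sends $\omega(c)$ to $\chi_0\wedge\dots\wedge\chi_r$. This product is nonzero and alternating in the colours. It determines the span of the $\chi_i$, and hence the partition into colour classes. Every product of $r$ distinct standard basis vectors is of the form $\omega(c)$.

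\smallskip\noindent\textit{Proof of 2.} The embedding commutes with $P_e$ because $B_e\one=0$. For a positive edge, $M_e(0)$ sends each $\chi_i$ to the indicator of colour $i$ after the move, which proves the claim. For a negative edge $(u,v)$, let $i=c(u)$ and $j=c(v)$. If $i=j$, then $B_e$ annihilates all indicators. Otherwise $B_e\chi_i=\ve_u$, $B_e\chi_j=-\ve_u$, and the other indicators are annihilated. So $P_e$ replaces the factor $\chi_i\wedge\chi_j$ by
\[
\ve_u\wedge\chi_j-\chi_i\wedge\ve_u=\ve_u\wedge(\chi_i+\chi_j-\ve_u),
\]
as required. Finally, all words map the finite spanning set $\{\omega(c)\}\cup\{0\}$ into itself.

\smallskip\noindent\textit{Proof of 3.} List the edges as $e_i=(u_i,v_i)$, starting from the roots, so that $v_i\ne u_j$ for $j>i$. We have $P_{e_i}=\varepsilon_i\iota_i$, where $\varepsilon_i$ is exterior multiplication by $\ve_{u_i}$ and $\iota_i$ is contraction with the functional $x_{u_i}-x_{v_i}$. For $j>i$ this functional vanishes on $\ve_{u_j}$, so $\iota_i\varepsilon_j=-\varepsilon_j\iota_i$. Therefore $P_{e_1}\cdots P_{e_r}=\pm\varepsilon_1\cdots\varepsilon_r\iota_1\cdots\iota_r$, whose image lies in the line of $\omega_F$. By Property 2, each $P_{e_i}$ fixes $\omega_F$.

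\smallskip\noindent\textit{Proof of 4.} For distinct $u,v,z$ we have $[B_{uv},B_{vz}]=B_{uv}-B_{uz}$. Hence the Lie algebra generated by the $B_e$ contains $B_{uz}$ whenever $z$ is reachable from $u$. This includes all pairs with $u\ne o$, where $o$ may be any node in the strongly connected case. These matrices span $\mathfrak{gl}(W)$. A subspace invariant under all words is thus invariant under $\mathfrak{gl}(W)$, which acts irreducibly on $\Lambda^rW$ and on its dual.

\smallskip\noindent\textit{Proof of 5.} The wedge product pairs the levels $r$ and $N-1-r$ nondegenerately. Since $B_e$ has trace one on $W$, we have $P_e\alpha\wedge\beta+\alpha\wedge P_e\beta=\alpha\wedge\beta$. So the adjoint of $P_e$ is $I-P_e$, and the adjoints of the words of $\cG$ are the words of $-\cG$. \qed

\section{Problem Formulation and Results}
\label{sec:results}

We call $\cG$ \emph{stabilizable} if there are admissible weights under which every solution of~\eqref{eq:flow} satisfies $x_i(t)-x_j(t)\to0$ for all $i,j$. The same weights must work for all initial states. Subsection~\ref{sub:general} characterizes this property, and Subsection~\ref{sub:explicit} makes the characterization explicit.

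\subsection{Arbitrary directed signed graphs}
\label{sub:general}

\begin{question}
Which signed graphs are stabilizable, and how complicated must the weights be?
\end{question}

The next lemma shows that a level either can be flipped or carries a positivity certificate.

\begin{lemma}\label{lem:alternative}
Let $\cG$ be irreducible and let $F$ be a forest of $r\ge1$ negative edges. Then $c_F$ can be flipped if and only if level $r$ is twisted. If level $r$ is not twisted, then
\begin{enumerate}
\item there are a vector $\omega$ and a linear functional $\phi$ with $\phi(w\omega)\ge1$ for every nonzero word $w$;
\item some convex cone $C$ spans $\Lambda^rW$, is invariant under all words, and is pointed, that is, $C\cap(-C)=\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $R_F\alpha=\phi_F(\alpha)\omega_F$. If $c_F$ can be flipped, then $w\omega_F=-\omega_F$ for some word $w$. Hence $wR_F=-R_F$ and the level is twisted.

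Suppose that $c_F$ cannot be flipped. For each word $w$, the vector $R_Fw\omega_F$ is zero or belongs to a colouring that is reachable from $c_F$ and is a permutation of it. Thus $\phi_F(w\omega_F)\in\{0,1\}$. Put
\[
\omega=\sum_{w\in\cM_r}w\omega_F,\qquad \phi=\sum_{w\in\cM_r}\phi_F\circ w .
\]
Then $\phi(w\omega)$ is a sum of zeros and ones. By Property 4 of Lemma~\ref{lem:basic}, the terms of $\omega$ span $\Lambda^rW$ and the terms of $\phi$ span its dual. So this sum is at least one when $w\ne0$. This proves Statement 1 and excludes $w'=-w\ne0$. The cone generated by the vectors $w\omega_F$ is invariant and spanning. It is pointed because all the functionals $\phi_F\circ w$ are nonnegative on it.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\cG$ be an irreducible signed graph with $d$ reaching sets. For each $r=1,\dots,d-1$ fix any forest $F_r$ of $r$ negative edges. The following statements are equivalent.
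\begin{enumerate}
\item $\cG$ is stabilizable.
\item There are periodic, piecewise constant, nowhere zero admissible weights under which every solution of~\eqref{eq:flow} converges exponentially to a multiple of $\one$.
\item Each of the colourings $c_{F_1},\dots,c_{F_{d-1}}$ can be flipped.
\item Each of the levels $1,\dots,d-1$ is twisted.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement 2 implies Statement 1, and Statements 3 and 4 are equivalent by Lemma~\ref{lem:alternative}.

\emph{Statement 1 implies Statement 4.} Suppose that a level $r$ with $1\le r\le d-1$ is not twisted, and take $\omega,\phi$ from Lemma~\ref{lem:alternative}. Let $\cM^+$ be the set of words that can be written with positive edges only. None of them is zero. Indeed, since $r+1\le d$, there is a colouring that is constant on each reaching set and uses every colour on these sets. Positive moves do not alter the colours of these sets, so they are always legal.

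Take any admissible weights, and let $\Phi(t)$ be the transition matrix of~\eqref{eq:flow} on $W$. By~\eqref{eq:Q}, the operator $\Psi=\Lambda^r\Phi$ satisfies
\[
\dot\Psi=\Big(\sum_e|a_e(t)|Q_e-\alpha(t)I\Big)\Psi,\qquad \alpha(t)=\sum_{e\in\cE^+}a_e(t).
\]
Hence $\Psi(t)=\sum_{w\in\cM_r}p_w(t)\,w$, where $p$ solves the finite linear system
\begin{equation}\label{eq:lift}
\dot p_w=\sum_e|a_e(t)|\sum_{w':\,Q_ew'=w}p_{w'}-\alpha(t)p_w ,
\end{equation}
with $p_I(0)=1$ and all other initial values zero. The off-diagonal coefficients of~\eqref{eq:lift} are nonnegative, so $p_w(t)\ge0$. Moreover, $Q_e\cM^+\subseteq\cM^+$ for $e\in\cE^+$. Summing~\eqref{eq:lift} over $\cM^+$ therefore shows that $\sum_{w\in\cM^+}p_w$ is nondecreasing. It follows that
\begin{equation}\label{eq:volume}
\phi\big(\Lambda^r\Phi(t)\,\omega\big)\ge\sum_{w\in\cM^+}p_w(t)\ge1\qquad\text{for all }t\ge0 .
\end{equation}
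So $\Phi(t)$ does not tend to zero, and $\cG$ is not stabilizable.

\emph{Statement 4 implies Statement 2.} Let $\cS$ be the set of operators on $W$ that are finite products of factors $M_e(\lambda)$, with $0\le\lambda\le1$ for positive edges and $\lambda\ge1$ for negative edges. Moving all parameters to $1$ shows that $\cS$ is path connected. Choose $A\in\cS$ of minimal rank $r$. There is a forest of positive edges with one root in each reaching set. Applying its maps $M_e(0)$, starting from the roots, gives every node the value of its root. Thus $r\le d-1$.

Suppose that $r\ge1$. Then $\Lambda^rA$ has rank one, say $(\Lambda^rA)\alpha=\eta(\alpha)\xi$. For $M\in\cS$, minimality of $r$ gives
\[
0\ne\Lambda^r(AMA)=\eta\big((\Lambda^rM)\xi\big)\,\Lambda^rA .
\]
As $\cS$ is connected, $\eta((\Lambda^rM)\xi)$ has a constant sign $s$. By~\eqref{eq:Q}, every word is a limit of positive multiples of operators $\Lambda^rM$ with $M\in\cS$. Hence $s\,\eta(w\xi)\ge0$ for every word $w$. Level $r$ is twisted, so there is a nonzero word $w$ such that $-w$ is also a word. Then $\eta(w_1ww_2\xi)=0$ for all words $w_1,w_2$. Property 4 of Lemma~\ref{lem:basic} forces $w=0$, a contradiction.

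Therefore some finite product of the $M_e(\lambda)$ is zero on $W$. Replace each parameter $\lambda=0$ by a small positive number. Every factor is then the transition matrix of~\eqref{eq:flow} over a unit interval, with the admissible weight $-\log\lambda$ on one edge and zero on the others. Next add a small weight of the prescribed sign to every edge on every interval. If both changes are small enough, the product has norm less than one on $W$. Repeating this schedule periodically makes the disagreement decay exponentially. The weights are bounded, so $\dot x$ decays exponentially too, and $x(t)$ converges to a multiple of $\one$.
\end{proof}

For a general graph, we associate a \emph{block} with each strongly connected component. It consists of the component and the edges with tails in it. The edges leaving the component, if there are any, are redirected to one new node $o$. Every block is irreducible.

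\begin{corollary}\label{cor:general}
A signed graph is stabilizable if and only if it is connected and each of its blocks satisfies Statement 3 of Theorem~\ref{thm:main}. In that case Statement 2 holds for the whole graph.
\end{corollary}

\begin{proof}
If the graph is not connected, it has two components that no edge leaves, and these can keep different constant values. Otherwise, order the components topologically. The flow on $W$ becomes block triangular, and its diagonal blocks are the disagreement flows of the blocks of $\cG$. This proves necessity. Different blocks use disjoint sets of weights. So we may choose periodic weights for each block and rescale them to a common period. The transition matrix over one period then has spectral radius less than one on $W$.
\end{proof}

\begin{remark}
The construction varies the positive weights as well as the negative ones, and no bound on their ratios is claimed. There is thus no conflict with~\cite[Theorem 4]{ASMN}, where the weights are constant and the negative ones are infinitesimal.
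\end{remark}

\subsection{Explicit conditions on the graph}
\label{sub:explicit}

The game is finite, but it can have exponentially many positions.

\begin{question}
When can stabilizability be read directly from the graph?
\end{question}

If $d=1$, constant positive weights and small negative weights give consensus. So the case of interest is $d\ge2$. A node is \emph{mixed} if it has outgoing edges of both signs. A graph is \emph{structurally balanced} if its nodes split into two camps, with all positive edges inside the camps and all negative edges between them. It is \emph{3-connected} if $N\ge4$ and it stays strongly connected after the deletion of any set of at most two nodes.

\begin{theorem}\label{thm:three}
A 3-connected signed graph with $d\ge2$ is stabilizable if and only if it has a mixed node and is not structurally balanced.
\end{theorem}

\begin{proof}
Let $\cV^-$ be the set of tails of negative edges. Since $\cG$ is strongly connected and $d\ge2$, every reaching set meets $\cV^-$.

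\emph{Necessity.} If $\cG$ is structurally balanced, level $1$ is not twisted, by Lemma~\ref{lem:cones}. If no node is mixed, the reaching sets are the single nodes of $\cV^-$. Take a forest whose only root lies in $\cV^-$, and let $F$ consist of its $d-1$ negative edges. Then $c_F$ gives distinct colours to the $d$ nodes of $\cV^-$. As long as these colours are distinct, no move changes any of them. So $c_F$ cannot be flipped.

\emph{Sufficiency.} Let $m$ be a mixed node. If $m$ lies in a reaching set $\cU_k$, then $|\cU_k|\ge2$. Since $\cG-m$ is strongly connected, another node of $\cU_k$ has an edge leaving $\cU_k$. Whether or not $m$ lies in a reaching set, we obtain
\begin{equation}\label{eq:count}
|\cV^-|\ge d+1 .
\end{equation}

\emph{Step 1: level $1$ is twisted.} Suppose not, and take the cone $C\subset W$ of Lemma~\ref{lem:alternative}. Write $a\succeq b$ if $x_a\ge x_b$ for all $x\in C$. This is a partial order on $\cV$ because $C$ spans $W$. At level $1$, a positive edge $(u,v)$ replaces $x_u$ by $x_v$, and a negative edge $(u,v)$ sends $x$ to $(x_u-x_v)\ve_u$. Invariance of $C$ gives, whenever $u\succ b$,
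\begin{equation}\label{eq:order}
(u,v)\in\cE^+\ \Rightarrow\ v\succeq b,\qquad\qquad (u,v)\in\cE^-\ \Rightarrow\ u\succ v .
\end{equation}
The same rules hold with the order reversed. Since $C$ is pointed, the two ends of a negative edge are always comparable.

There is no chain $a\succ u\succ b$. Indeed, by~\eqref{eq:order}, a node strictly between $b$ and $a$ has no negative outgoing edge, and all its edges end in nodes $v$ with $a\succeq v\succeq b$. As $\cG-\{a,b\}$ is strongly connected, all its nodes would lie strictly between $b$ and $a$. Then $\cV^-\subseteq\{a,b\}$, contrary to~\eqref{eq:count}.

Call a node \emph{upper} if it lies above another node, and \emph{lower} if it lies below another node. No node is both. The set of upper and lower nodes is nonempty, and by~\eqref{eq:order} no edge leaves it. So it is all of $\cV$. Every negative edge joins the two classes. As $\cG$ is not structurally balanced, some positive edge $(a,v)$ also joins them. Replacing $C$ by $-C$ if necessary, assume that $a$ is upper and $v$ is lower.

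Let $\mathcal{A}$ be the set of upper nodes that lie above $v$ only. By~\eqref{eq:order}, $a\in\mathcal{A}$. Consider an edge $(z,a')$ with $a'\in\mathcal{A}$ and $z\ne v$. Its ends are not comparable, so it is positive. If $p\succ z$ for some $p$, then $p\succeq a'$, so $p=a'$, which is impossible. Thus $z$ is upper. Every $b\prec z$ satisfies $b\preceq a'$, and hence $b=v$. So $z\in\mathcal{A}$. Since $\cG-v$ is strongly connected, we conclude that $\mathcal{A}=\cV\setminus\{v\}$ and that all edges of $\cG-v$ are positive. Every node then reaches $v$ along positive edges, contrary to $d\ge2$.

\emph{Step 2: the levels $2,\dots,d-1$ are twisted.} We may assume $d\ge3$, so that $|\cV^-|\ge4$. Define a graph $\cH$ on $\cV^-$. For each path of $\cG$ from $u\in\cV^-$ to another node $v\in\cV^-$ with no interior node in $\cV^-$, it has an edge $(u,v)$ with the sign of the first edge of the path. All these edges arise from positive eliminations of the nodes outside $\cV^-$, in the sense of Lemma~\ref{lem:elim}. So it suffices to treat $\cH$.

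The graph $\cH$ inherits 3-connectivity. It has at least $d$ reaching sets, since no positive edge of $\cH$ leaves any of the sets $\cU_k\cap\cV^-$. Every edge of $\cG$ leaving $u\in\cV^-$ can be continued in $\cG-u$ to a node of $\cV^-$. Hence $m$ is mixed in $\cH$, and every node of $\cH$ has a negative outgoing edge.

In $\cH$, the node $m$ has at least three out-neighbours and three in-neighbours. Choose edges $(m,p)$ and $(m,b)$ of opposite signs with $p\ne b$, and an edge $(z,m)$ with $z\notin\{p,b\}$. Name $p$ and $b$ so that $(m,p)$ and $(z,m)$ have opposite signs. A path from $p$ to $z$ in $\cH-\{m,b\}$ closes a cycle $Z$ that has edges of both signs and avoids $b$. Let $\ell$ be its number of negative edges. By Statement 1 of Lemma~\ref{lem:cycles}, all levels $\ell\le r\le d-1$ are twisted. Since $b$ has a negative outgoing edge, Statement 2 of that lemma covers all levels $2\le r\le\ell-1$. Theorem~\ref{thm:main} completes the proof.
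\end{proof}

We next drop the assumption of 3-connectivity when the signs are mutual. A \emph{link} is a pair of edges $(u,v),(v,u)$ of the same sign. A graph has \emph{reciprocal signs} if it comes from a simple undirected signed graph by replacing each edge with a link. The two edges of a link may still receive different magnitudes. We use undirected terminology for links, and call an undirected cycle a \emph{ring}.

\begin{theorem}\label{thm:reciprocal}
A connected graph with reciprocal signs and $d\ge2$ fails to be stabilizable if and only if at least one of the following holds:
\begin{enumerate}
\item it is structurally balanced;
\item it is a ring;
\item it has no positive link;
\item it has exactly one positive link, and this link is a bridge.
\end{enumerate}
\end{theorem}

\begin{proof}
In each of the four cases we find a level between $1$ and $d-1$ that is not twisted. Cases 1 and 2 are Lemma~\ref{lem:cones}. In Case 3 we have $d=N$, and all words at level $N-1$ equal the identity. In Case 4 we have $d=N-1$, and $-\cG$ is structurally balanced with one negative link. By Lemma~\ref{lem:cones} and Property 5 of Lemma~\ref{lem:basic}, level $N-2$ of $\cG$ is not twisted.

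Now assume that none of the cases holds. Then $d\le N-1$. Let $1\le r\le d-1$.

Suppose $r=1$. An undirected signed graph is structurally balanced exactly when every ring has an even number of negative links~\cite{Harary}. So some ring has an odd number $\ell$ of them. If $\ell\ge3$, use Statement 2 of Lemma~\ref{lem:cycles}. If $\ell=1$, the ring lies in one reaching set and therefore misses a node. Contract all but one of its positive links. Statement 1 of Lemma~\ref{lem:trees} and Lemma~\ref{lem:elim} show that level $1$ is twisted.

Suppose $2\le r\le N-3$. The graph contains a ring and is not a ring, so three links meet at some node. Extend them to a spanning tree. This tree has at least $d-1\ge r$ negative links, and Statement 2 of Lemma~\ref{lem:trees} applies.

Suppose $r=N-2$. Then $d=N-1$, so there is exactly one positive link, and it is not a bridge. A shortest ring through it has no chord, and hence misses some node $b$. Contract all but one of the negative links of this ring. Merge every node other than $b$ outside the ring into the ring or into $b$, by contracting further negative links. After these $N-3$ negative contractions, three nodes remain, and two of them are joined by links of both signs. By Statement 1 of Lemma~\ref{lem:trees} and Lemma~\ref{lem:elim}, level $N-2$ is twisted.
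\end{proof}

Finally, stabilizability can be certified inside a small part of the network.

\begin{theorem}\label{thm:local}
A strongly connected signed graph $\cG$ is stabilizable if it contains either of the following:
\begin{enumerate}
\item a cycle with exactly one negative edge, together with an edge from a node $m$ of the cycle to a node outside it, whose sign is opposite to that of the cycle edge leaving $m$;
\item an irreducible stabilizable subgraph $\cG'$ that has $d'\ge2$ reaching sets of its own.
\end{enumerate}
In particular, it suffices that $(m,a)$ is positive and $(a,m),(m,b)$ are negative, for some distinct nodes $m,a,b$.
\end{theorem}

\begin{proof}
The first case is Statement 1 of Lemma~\ref{lem:cycles} with $\ell=1$.

In the second case, let $\cV'$ be the node set of $\cG'$, and choose a forest $T$ of $\cG$ with root set $\cV'$. A reaching set of $\cG$ that meets $\cV'$ contains a reaching set of $\cG'$. So at most $d'$ of them meet $\cV'$, and $T$ has at least $d-d'$ negative edges. Given $1\le r\le d-1$, put $r'=\min(r,d'-1)$ and eliminate the tails of $r-r'$ negative edges of $T$ with negative sign. The resulting graph $\cG''$ contains $\cG'$. By Lemma~\ref{lem:elim}, it suffices to show that its level $r'$ is twisted.

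Take a forest $F$ of $r'$ negative edges of $\cG'$, and moves of $\cG'$ that flip $c_F$. Play these moves from $c_F$ in $\cG''$, followed by the moves of $R_F$. On $\cV'$ the colours evolve as in $\cG'$, and the moves of $R_F$ change nothing there. Hence all moves are legal. By Properties 1 and 3 of Lemma~\ref{lem:basic}, the final colouring is a permutation of $c_F$. Its restriction to $\cV'$ shows that this permutation is odd. So $wR_F=-R_F$ for some word $w$ of $\cG''$.
\end{proof}

\section{Application}
\label{sec:app}

Consider a society divided into $k\ge2$ factions. Each member is attracted by all other members of the same faction and repelled by everybody else. With constant symmetric nonzero weights, $L$ has at least $k-1$ negative eigenvalues~\cite{BD}, so consensus is impossible for every $k$. With directed time-varying weights, Theorem~\ref{thm:reciprocal} gives a different answer. Two factions can never be brought to consensus. Three or more factions can, if and only if at least one faction has more than one member.

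The star shows that variation in time can be indispensable, and it has an explicit schedule.

\begin{examcont}
Let $N\ge4$ and take constant admissible weights. Put $p_j=-a_{j1}\ge0$ for $j\ge2$. In the coordinates $x_j-x_1$, the flow has the characteristic polynomial
\[
f(s)=\prod_{j\ge2}(s-p_j)+\sum_{j\ge2}a_{1j}\prod_{i\ge2,\,i\ne j}(s-p_i).
\]
Consensus requires $f>0$ on $[0,\infty)$. In particular, $f(p_j)=a_{1j}\prod_{i\ne j}(p_j-p_i)>0$ for all $j$. So the $p_j$ are distinct, and $a_{1j}>0$ for both the largest and the third largest of them. Only $a_{12}$ can be positive. Hence no constant weights give consensus.

On the other hand, first apply $M_{(1,2)}(0)$, so that $x_1=x_2$. Suppose that the nodes $1,\dots,j-1$ share a value $y$, and that $x_j=y+h$. The map $M_{(1,j)}(2)$ moves node $1$ to $y-h$. The maps $M_{(i,1)}(2)$, $i=2,\dots,j-1$, then move these nodes to $y+h$. Finally, $M_{(1,2)}(0)$ moves node $1$ to $y+h$. After the steps $j=3,\dots,N$, all nodes agree. The perturbation in the proof of Theorem~\ref{thm:main} turns this product into periodic weights that never vanish.
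\end{examcont}

\section{Conclusion}
\label{sec:concl}

When the magnitudes of the weights may vary freely in time, the signs of a connected directed network rule out consensus exactly when a parity obstruction is present in one of its blocks. Otherwise periodic weights achieve consensus exponentially fast. The obstruction has been identified explicitly for 3-connected graphs and for graphs with reciprocal signs. For the remaining graphs the criterion is finite, but we do not know whether it can be checked in polynomial time. Symmetric magnitudes and prescribed bounds on the ratios of the weights are not covered.

\appendix
\section{Twisted levels}

The graphs in this appendix need not be irreducible. Adding edges keeps a twisted level twisted, since it only adds words.

Let $u$ be a node with an outgoing edge of sign $\sigma$. To \emph{eliminate $u$ with sign $\sigma$}, add the following edges for each edge $(u,v)$ of sign $\sigma$, and then delete $u$:
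\begin{enumerate}
\item[(a)] for each edge $(z,u)$ with $z\ne v$, an edge $(z,v)$ with the sign of $(z,u)$;
\item[(b)] provided that there is also an edge $(v,u)$ of sign $\sigma$, for each edge $(u,b)$ with $b\ne v$, an edge $(v,b)$ with the sign of $(u,b)$.
\end{enumerate}
By (a), eliminating the tail of an edge of a forest, or of a cycle of length at least three, with the sign of that edge, shortens the forest or cycle and preserves its other signs. If $u,v$ are joined by a link of sign $\sigma$, the new graph contains the graph obtained by contracting this link. So the next lemma applies to contractions as well.

\begin{lemma}\label{lem:elim}
Let $\cG'$ arise from $\cG$ by an elimination with sign $\sigma$, and let level $r$ of $\cG'$ be twisted. If $\sigma$ is positive, level $r$ of $\cG$ is twisted. If $\sigma$ is negative, level $r+1$ of $\cG$ is twisted.
\end{lemma}

\begin{proof}
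Let $\sigma$ be positive, and let $\pi:W\to W'$ be the surjection that deletes the coordinate $u$. For edges not incident with $u$ we have $\pi M_e(\lambda)=M_e(\lambda)\pi$. For the new edges,
\begin{align*}
\pi\,M_{(z,u)}(\lambda)\,M_{(u,v)}(0)&=M_{(z,v)}(\lambda)\,\pi,\\
\pi\,M_{(v,u)}(0)\,M_{(u,b)}(\lambda)\,M_{(u,v)}(0)&=M_{(v,b)}(\lambda)\,\pi .
\end{align*}
Take exterior powers and use~\eqref{eq:Q}. It follows that for each word $w$ of $\cG'$ there is a word $\hat w$ of $\cG$ with $(\Lambda^r\pi)\hat w=w\,\Lambda^r\pi$. Fix a positive edge $e=(u,v)$. Then $M_e(0)=J\pi$, where the injection $J:W'\to W$ sets $x_u=x_v$. Hence
\[
Q_e\hat w=(\Lambda^rJ)\,w\,(\Lambda^r\pi).
\]
So $w'=-w\ne0$ implies $Q_e\hat w'=-Q_e\hat w\ne0$.

Let $\sigma$ be negative. By Property 5 of Lemma~\ref{lem:basic}, level $N-2-r$ of $-\cG'$ is twisted. By the positive case, so is level $N-2-r$ of $-\cG$. Property 5 now gives level $r+1$ of $\cG$.
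\end{proof}

We use two patterns, each of which makes level $1$ twisted in any graph containing it:
\begin{enumerate}
\item[(P1)] distinct nodes $m,a,b$, with an edge $(m,a)$ of one sign and edges $(a,m),(m,b)$ of the other sign;
\item[(P2)] a cycle of odd length whose edges are all negative.
\end{enumerate}
Indeed, in (P1) the operators $Q_e$ act as follows:
\begin{align*}
\ve_m&\xrightarrow{(a,m)}-\ve_a\xrightarrow{(m,a)}-\ve_a-\ve_m\xrightarrow{(m,b)}-\ve_m &&\text{if $(m,a)$ is positive},\\
\ve_m&\xrightarrow{(a,m)}\ve_m+\ve_a\xrightarrow{(m,b)}\ve_a\xrightarrow{(m,a)}-\ve_m &&\text{if $(m,a)$ is negative}.
\end{align*}
In (P2), each edge $(u,v)$ sends $\ve_v$ to $-\ve_u$, so one backward tour from a node $m$ sends $\ve_m$ to $-\ve_m$. In all cases we have a word $w$ with $w\ve_m=-\ve_m$, and a negative edge $e$ with tail $m$. Thus $wQ_e=-Q_e\ne0$.

\begin{lemma}\label{lem:cycles}
Let $Z$ be a cycle with $\ell$ negative edges in a strongly connected graph with $d$ reaching sets.
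\begin{enumerate}
\item Suppose that $Z$ has edges of both signs. Suppose also that an edge $(m,b)$, with $m\in Z$ and $b\notin Z$, has the sign opposite to that of the edge of $Z$ leaving $m$. Then all levels $\ell\le r\le d-1$ are twisted.
\item If $1\le r\le\ell-2$ and $\ell-r$ is even, then level $r$ is twisted. If, in addition, a node outside $Z$ has a negative outgoing edge, then level $r+1$ is twisted too.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof of 1.} Choose $a\in Z$ such that the edges of $Z$ leaving $a$ and $m$ have opposite signs. Remove these two edges from $Z$, and extend the rest to a forest $T$ with roots $m,a,b$. Adding the removed positive edge to $T$ gives a forest with two roots. By~\eqref{eq:forest}, $T$ has at least $d-2$ negative edges, of which $\ell-1$ lie on $Z$. Eliminate the tails of $r-\ell$ negative edges of $T$ outside $Z$, and all nodes of $Z$ except $m$ and $a$, each with the sign of its edge in $T$. Exactly $r-1$ of these eliminations are negative, and the result contains (P1). Lemma~\ref{lem:elim} gives the claim.

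\smallskip\noindent\textit{Proof of 2.} Eliminate the tails of all positive edges and of $r-1$ negative edges of $Z$, each with the sign of that edge. This leaves (P2), with length $\ell-r+1\ge3$. A preliminary negative elimination outside $Z$ leaves $Z$ intact and raises the level by one. \qed

\begin{lemma}\label{lem:trees}
Let $\cG$ be a connected graph made of links, possibly parallel.
\begin{enumerate}
\item If $N\ge3$ and two nodes are joined by links of both signs, then level $1$ is twisted.
\item If $\cG$ is a tree with a node of degree at least three and at least $r$ negative links, where $2\le r\le N-3$, then level $r$ is twisted.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof of 1.} One of the two nodes has an edge to a third node. Whatever its sign, (P1) is present.

\smallskip\noindent\textit{Proof of 2.} Fix a \emph{claw}, that is, three links $za,zb,zc$ with $a,b,c$ distinct. First let $r=2$, so that $N\ge5$.

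Case 1: the claw has both signs. Let $za,zb$ have sign $\sigma$ and $zc$ sign $-\sigma$. Eliminating $z$ with sign $\sigma$ gives a connected graph of links, with $ab$ of sign $\sigma$ and $ca,cb$ of sign $-\sigma$. Contract $ca$. At least three nodes remain, and $a,b$ are joined by links of both signs. Exactly one of the two operations was negative. So level $2$ is twisted, by Statement 1 and Lemma~\ref{lem:elim}. This case holds for every connected graph of links with at least five nodes.

Case 2: the claw is negative. The negative elimination of $z$ creates (P2) on $a,b,c$. Again level $2$ is twisted.

Case 3: the claw is positive. Contract all positive links outside the claw. At least two negative links remain, and hence at least six nodes. The positive elimination of $z$ leaves a positive triangle $abc$ in a connected graph of links with at least five nodes. Some node of the triangle has a negative link to a node outside it, so Case 1 applies.

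Now let $r$ be arbitrary. If at least $r-2$ negative links lie outside the claw, contract $r-2$ of them. The new tree has at least five nodes and at least two negative links. Its level $2$ is twisted, and Lemma~\ref{lem:elim} gives level $r$ of $\cG$. Otherwise the claw is negative and $\cG$ has exactly $r$ negative links. Then $-\cG$ has $r'=N-1-r$ negative links, all outside the claw, and $2\le r'\le N-3$. The preceding argument applies to level $r'$ of $-\cG$, and Property 5 of Lemma~\ref{lem:basic} finishes the proof. \qed

\section{Levels that are not twisted}

\begin{lemma}\label{lem:cones}
Let $\cG$ be strongly connected.
\begin{enumerate}
\item If $\cG$ is structurally balanced and has a negative edge, then level $1$ is not twisted.
\item If $\cG$ is a ring with reciprocal signs and $d\ge2$, then level $d-1$ is not twisted.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to find a nonzero closed pointed convex cone, in $\Lambda^rW$ or its dual, that is preserved by $\Lambda^rM_e(\lambda)$ for $0\le\lambda\le1$ on positive edges and $\lambda\ge1$ on negative edges. By~\eqref{eq:Q}, such a cone is preserved by all words. It spans the space, by Property 4 of Lemma~\ref{lem:basic}. If $w$ and $-w$ are both words, then $w$ vanishes on the cone, and so $w=0$.

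For Statement 1, let $\cV_1,\cV_2$ be the camps, and take the cone $\{x\in W:\min_{i\in\cV_1}x_i\ge\max_{i\in\cV_2}x_i\}$.

For Statement 2, put $r=d-1$. Number the nodes along the ring so that the link between $N$ and $1$ is negative. The reaching sets are then consecutive intervals $\cU_1,\dots,\cU_d$. Let $s_i=(-1)^j$ for $i\in\cU_j$. For $S=\{i_1<\dots<i_r\}$ define a functional on $\Lambda^r\RR^N$ by
\[
\theta_S=s_{i_1}\cdots s_{i_r}\;\ve_{i_1}^*\wedge\dots\wedge\ve_{i_r}^* .
\]
For an edge $e=(u,v)$ and an allowed parameter $\lambda$,
\[
\theta_S\circ\Lambda^rM_e(\lambda)=
\begin{cases}
\theta_S, & u\notin S,\\
\lambda\theta_S, & u,v\in S,\\
\lambda\theta_S+|1-\lambda|\,\theta_{(S\setminus\{u\})\cup\{v\}}, & u\in S,\ v\notin S.
\end{cases}
\]
To check the last line, note that $1-\lambda$ is zero or has the sign of $e$. If $|u-v|=1$, no reordering is needed and $s_us_v$ is the sign of $e$. If $\{u,v\}=\{1,N\}$, reordering contributes $(-1)^{r-1}$ and $s_1s_N=(-1)^{d-1}$. Their product is $-1$, which is again the sign of $e$.

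Hence the nonnegative combinations of the $\theta_S$ that vanish on $\one\wedge\Lambda^{r-1}\RR^N$ form a closed pointed invariant cone in the dual of $\Lambda^rW$. To see that it is nonzero, take $T=\{t_1,\dots,t_d\}$ with $t_j\in\cU_j$. Up to sign, $\sum_j\theta_{T\setminus\{t_j\}}$ is the contraction of $\ve_{t_1}^*\wedge\dots\wedge\ve_{t_d}^*$ with $\one$, so it belongs to the cone.
\end{proof}

\end{document}
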